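# Which Dirichlet Prior Makes Bayesian Kantorovich Deconvolution Honest?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the spread of a finite mixture posterior is a valid frequentist measure of the uncertainty about the mixing distribution. The mixing parameter ranges over a compact interval, and the kernel belongs to a class of analytic families that includes the Gaussian location and Poisson families. A priori, the $N$ atoms are independent with a density bounded away from zero and infinity, and the weights are symmetric Dirichlet with a fixed parameter $\alpha$. For sample size $n$ and $N=\lceil\log^2 n\rceil$, we prove that $L^q$-Wasserstein credible balls around the posterior mean, inflated by a suitable power of $\log n$, have coverage tending to one uniformly over all mixing distributions if and only if $\alpha=1/q$. For this value the radius is, at every mixing distribution, within logarithmic factors of the smallest possible. For any other value, coverage tends to zero along a sequence of finite mixtures, even after inflation by a small power of $n$.

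**Key words:** Cauchy transform, credible set, Dirichlet distribution, frequentist coverage, Kantorovich metric, local modulus of continuity, mixing distribution, Wasserstein metric

## 1 Introduction

Much is known about how fast the posterior in a mixture model approaches the true mixing distribution. Far less is known about whether the uncertainty it reports can be trusted. To state the question, let $k(\cdot\mid y)$, $y\in\mathcal Y:=[-1,1]$, be probability densities with respect to a $\sigma$-finite measure. For a finite signed measure $\nu$ on $\mathcal Y$, put

$$p_\nu(x):=\int k(x\mid y)\,d\nu(y).$$

Let $\mathcal G$ be the set of probability measures on $\mathcal Y$, and $\mathcal G_K$ the subset of those with at most $K$ support points. We observe an i.i.d. sample $X^{(n)}=(X_1,\dots,X_n)$ from $p_0:=p_{G_0}$, with $G_0\in\mathcal G$. The prior $\Pi$ is the law of

$$G=\sum_{j=1}^Nw_j\delta_{y_j},\qquad (w_1,\dots,w_N)\sim\mathrm{Dir}(\alpha,\dots,\alpha),\qquad y_j\overset{\text{iid}}{\sim}\pi, \tag{1}$$

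where weights and atoms are independent and the density $\pi$ is bounded away from zero and infinity on $\mathcal Y$.

Fix $q\in[1,\infty)$ and $\gamma\in(0,1)$. Let $W_q$ be the $L^q$-Wasserstein metric and $G_n^B$ the posterior mean of $G$. Let $\hat r_n$ be the radius of the smallest closed $W_q$-ball around $G_n^B$ with posterior probability at least $1-\gamma$. The credible ball inflated by a factor $L$ is

$$\hat B_n(L):=\{G\in\mathcal G: W_q(G,G_n^B)\le L\hat r_n\}.$$

We call it *honest* if it contains $G_0$ with probability tending to one, uniformly in $G_0$. The benchmark for its size is the local modulus of continuity with respect to the Hellinger distance $h$ between mixed densities,

$$\omega_n\equiv\omega_n(G_0):=\sup\{W_q(G,G_0): G\in\mathcal G,\ h(G,G_0)\le n^{-1/2}\},$$

in the spirit of Donoho and Liu [5] and Cai *et al.* [3]. No confidence set that is honest over $\mathcal G$ can have a diameter of smaller order at $G_0$.

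Earlier work on the prior (1) concerns rates. Building on an inequality of Chen [4], Ishwaran *et al.* [12] obtained the Kantorovich ($q=1$) rate $n^{-1/4}$, up to a logarithm, at finite mixtures, and Nguyen [13] treated $W_2$. Scricciolo [17], whose paper is our starting point, showed that for strongly identifiable kernels this rate holds for any prior on $\mathcal G_N$ with enough mass near the truth. Heinrich and Kahn [10] showed that $n^{-1/4}$ is neither the best pointwise rate, which is $n^{-1/2}$, nor the local minimax rate of an overfitted model, which is slower; see also Wu and Yang [21], Ohn and Lin [14] and Zhang and Volgushev [22]. Nearly parametric pointwise rates are obtained with small $\alpha$ (Rousseau and Mengersen [15]), with a prior on $N$ (Guha *et al.* [9]) and with the Dirichlet process (Ascolani [2]).

These contraction results bound the posterior spread from above. Coverage requires a lower bound, uniform in $G_0$. Such bounds are available for Gaussian and sieve priors under polished tail conditions on the truth, see Szabó *et al.* [18] and Rousseau and Szabó [16]. We know of none for the mixing distribution under (1). Honest sets can be built by inverting goodness-of-fit tests, as in Ignatiadis and Wager [11]; our question is whether the posterior supplies them.

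For the kernels of Assumption A below, which include the Gaussian and Poisson kernels, we prove the following.

- If $\alpha=1/q$ and $N=\lceil\log^2n\rceil$, then $\hat r_n$ equals $\omega_n(G_0)$ up to powers of $\log n$, and inflation of order $\log^{10}n$ makes the ball honest over all of $\mathcal G$ (Theorem 1). No finiteness, separation or self-similarity is required of $G_0$.
- If $\alpha\neq1/q$ and $2\lfloor q/2\rfloor+4\le N\le n^{o(1)}$, then the worst-case coverage tends to zero, even after inflation by a small power of $n$ (Theorem 2).

For the Kantorovich metric, the honest symmetric Dirichlet prior is therefore the uniform one.

The mechanism is the following. Suppose the data cannot exclude an extra atom of weight $w$ anywhere in an interval of length $t$. Such atoms have prior mass of order $w^\alpha t$, and they move $G$ by about $w^{1/q}t$. The posterior sends its spare atoms where the first quantity is largest, while honesty needs them where the second is largest. The main technical step is to show that, up to logarithms, such single atoms account for all the Wasserstein uncertainty at every $G_0$ (Proposition 2).

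We have not optimized the powers of $\log n$. Because of them, the inflated ball is informative when $\omega_n$ decays faster than a sufficiently high power of $1/\log n$, but may be all of $\mathcal G$ when $\omega_n$ decays more slowly. Multivariate mixing parameters are not treated.

*Notation.*

- The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, may change from line to line. Unless otherwise stated they do not depend on $n$, $N$ or $G_0$.
- We write $h^2(G,G'):=\int(\sqrt{p_G}-\sqrt{p_{G'}})^2$ and $\|f\|_G^2:=\int f^2/p_G$.
- The Hellinger ball is $\mathcal H(\varepsilon):=\{G\in\mathcal G:h(G,G_0)\le\varepsilon\}$, and $\omega(\varepsilon):=\sup_{G\in\mathcal H(\varepsilon)}W_q(G,G_0)$.
- The likelihood ratio is $R_n(G):=\prod_{i\le n}(p_G/p_0)(X_i)$.
- The distance from $z\in\mathbb C$ to a finite set $S$ is $\rho_S(z)$.
- "With high probability" (w.h.p.) means with $P_0^n$-probability tending to one, uniformly over the $G_0$ under consideration.

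## 2 Main Results

The section has four parts. The first collects preliminary facts, and the second relates the modulus to the size of undetectable atoms. The last two prove coverage for $\alpha=1/q$ and its failure for $\alpha\ne1/q$.

### *Kernels and Posterior Concentration in the Hellinger Metric*

All results are proved under the following conditions.

*Assumption A.*

- i) For every $x$, the map $y\mapsto k(x\mid y)$ is positive on $\mathcal Y$ and extends holomorphically to a neighborhood of the disc $|y|\le4$. The functions $\bar k:=\sup_{|y|\le4}|k(\cdot\mid y)|$ and $U:=\bar k/\inf_{y\in\mathcal Y}k(\cdot\mid y)$ satisfy $\int\bar kU^j<\infty$ for all $j\in\mathbb N$.
- ii) For every $j\in\mathbb N$ there is a function $T_j$ with $\int T_j\,k(\cdot\mid y)=y^j$ on $\mathcal Y$ and $\sup_{y\in\mathcal Y}\int T_j^2\,k(\cdot\mid y)<\infty$.
- iii) For all $G\in\mathcal G$, all finitely supported signed measures $\nu$ on $\mathcal Y$ and all $t\in\mathcal Y$ outside the support of $\nu$,
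$$\Big\|\int\frac{k(\cdot\mid y)-k(\cdot\mid t)}{y-t}\,d\nu(y)\Big\|_G\lesssim\|p_\nu\|_G. \tag{2}$$

**Proposition 1.** *Assumption A holds for the kernels $\mathrm N(a+\sigma y,1)$, with $\sigma>0$, and $\mathrm{Poisson}(a+\sigma y)$, with $a>\sigma>0$.*

*Proof.* In both cases $U(x)\le Ce^{C|x|}$ and $\bar k$ decays faster than any exponential, which gives i). Condition ii) holds with polynomials $T_j$.

For iii), consider first the Gaussian kernel, where we may take $a=0$. Let $\phi$ be the standard normal density and $M_\nu:=p_\nu/\phi$. Define

$$f(x):=\phi(x)\int\frac{e^{\sigma xy}-e^{\sigma xt}}{y-t}\,e^{-\sigma^2y^2/2}\,d\nu(y)=\sigma\phi(x)\int_0^xe^{\sigma(x-u)t}M_\nu(u)\,du.$$

For $u$ between $0$ and $x$, we have $\phi(x)\le\phi(u)e^{-(x-u)^2/2}$ and $M_G(u)\le e^{\sigma|x-u|}M_G(x)$. Hence $|f|/\sqrt{p_G}$ is bounded by the convolution of $|p_\nu|/\sqrt{p_G}$ with the integrable function $\sigma e^{3\sigma|u|/2-u^2/4}$. Young's inequality gives $\|f\|_G\lesssim\|p_\nu\|_G$.

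The function on the left of (2) has the form $f+\theta k(\cdot\mid t)$ for a constant $\theta$, and it integrates to zero. Thus $|\theta|=|\int f|\le\|f\|_G$. Since $\|k(\cdot\mid t)\|_G^2\le\int\bar kU$, inequality (2) follows.

For the Poisson kernel, take $M_\nu(x):=x!\,p_\nu(x)$ and

$$f(x):=\frac{\sigma}{x!}\sum_{u=0}^{x-1}(a+\sigma t)^{x-1-u}M_\nu(u).$$

Now $x!\ge u!\,(x-u)!$ and $M_G(x)\ge(a-\sigma)^{x-u}M_G(u)$. The same argument applies, with the summable convolution kernel $C^j/\sqrt{j!}$. $\square$

We record some elementary consequences of i) and ii). Put $j_n:=\lceil\log n\rceil$.

- **(F1)** We have $h(G,G')\le\|p_G-p_{G'}\|_{G'}$. Thus $|p_G-p_{G'}|\le\varepsilon\bar k$ implies $h(G,G')\lesssim\varepsilon$. Also, $\int_{U>n^\tau}\bar kU=o(1/n)$ for every $\tau>0$.
- **(F2)** Cauchy's estimates give $|\partial_y^jk|\le j!\,\bar k$ on $\mathcal Y$, and bound the $j$th Taylor coefficient at $0$ by $4^{-j}\bar k$. If two positive measures $\mu,\mu^*$ of mass at most one share their moments of orders $0,\dots,j_n$, then $|p_\mu-p_{\mu^*}|\le\bar k/n$. By Carathéodory's theorem, every $\mu$ has such a $\mu^*$ with at most $j_n+1$ atoms, as in Ghosal and van der Vaart [8].
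- **(F3)** By ii) and the Cauchy–Schwarz inequality, $|\int P\,d(G-G')|\lesssim h(G,G')$ for polynomials $P$ of bounded degree with bounded coefficients.
- **(F4)** For $K\le n$, there is a net of at most $n^{CK}$ elements of $\mathcal G_K$ whose densities approximate every $p_G$, $G\in\mathcal G_K$, to within $\bar k/n$.
- **(F5)** Let $K\le n$ and $1/n\le\alpha\lesssim1$. For every $G^*\in\mathcal G_K$, the prior (1) with $K$ components gives mass at least $n^{-CK}$ to $\{|p_G-p_{G^*}|\le2\bar k/n\}$. Indeed, it suffices that $|y_j-y_j^*|\le1/n$ for all $j$, and that $w_j-w_j^*\in[n^{-2}/4,\,n^{-2}/2]$ for all $j$ except one index of largest weight. On this set the Dirichlet density is at least $n^{-CK}$.

Both $h^2$ and $W_q^q$ are convex in each argument. So $G_\theta:=(1-\theta)G_0+\theta G$ satisfies $h^2(G_\theta,G_0)\le\theta h^2(G,G_0)$ and $W_q(G_\theta,G)\le(1-\theta)^{1/q}W_q(G_0,G)$. The triangle inequality then gives $W_q(G_\theta,G_0)\ge(\theta/q)W_q(G,G_0)$. Consequently,

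$$\omega(M\varepsilon)\le qM^2\omega(\varepsilon),\qquad M\ge1. \tag{3}$$

Taking $G=\delta_{\pm1}$ and $\theta=cn^{-1/2}$, and using (F1), we also get $\omega_n\gtrsim n^{-1/2}$. Finally, convexity and Markov's inequality give

$$W_q(G_n^B,G_0)+\hat r_n\lesssim\overline W_n:=\Big(\int W_q^q(G,G_0)\,\Pi(dG\mid X^{(n)})\Big)^{1/q}. \tag{4}$$

The next lemma uses standard arguments of Wong and Shen [20] and Ghosal *et al.* [7]. We include the proof because uniformity in $G_0$ is needed.

**Lemma 1.** *Let $N\le n$ and $1/n\le\alpha\lesssim1$. Put $\varepsilon_n:=(C_0N\log n/n)^{1/2}$, with $C_0$ sufficiently large. Each of the following holds w.h.p.:*

- *a) $\int R_n\,d\Pi\ge n^{-1}\,\Pi(\mathcal H(Mn^{-1/2}))$, for any fixed $M$;*
- *b) $\sup_{\mathcal G}R_n\le\exp(C\log^2n)$;*
- *c) $\Pi(\mathcal H(\varepsilon_n)^c\mid X^{(n)})\le n^{-q}$, provided that $N>j_n$ or $G_0\in\mathcal G_N$.*

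*Proof.* a) Let $G\in\mathcal H(Mn^{-1/2})$ and $u:=p_0/p_G\le U$. On $\{U\le n^\tau\}$ we have $u\log u-u+1\lesssim(1+\tau\log n)(\sqrt u-1)^2$. On the complement, $p_G(u\log u-u+1)\le\bar kU$. Since $\tau>0$ is arbitrary, (F1) gives $n\int p_0\log(p_0/p_G)=o(\log n)$ uniformly.

As $E(\log R_n(G))_+\le ER_n(G)=1$, it follows that $E(\log R_n(G))_-=o(\log n)$. Apply Jensen's inequality to the prior conditioned on $\mathcal H(Mn^{-1/2})$, and then Markov's inequality.

b) By (F2) and (F4), every $p_G$ lies below one of $n^{C\log n}$ functions with integral at most $1+C/n$. Hence $E\sup R_n\lesssim n^{C\log n}$, and Markov's inequality applies.

c) For a net point $G'$ of $\mathcal G_N$, condition i) gives

$$\int\sqrt{p_0\,(p_{G'}+\bar k/n)}\le1-h^2(G',G_0)/2+C/n.$$

Therefore $E\sup_{\mathcal G_N\setminus\mathcal H(\varepsilon_n)}R_n^{1/2}\lesssim n^{CN}e^{-n\varepsilon_n^2/8}$. For large $C_0$, w.h.p. $R_n\le e^{-n\varepsilon_n^2/8}$ on this set. By a), (F2) and (F5), w.h.p. $\int R_n\,d\Pi\ge n^{-CN}$, and the assertion follows. $\square$

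### *The Wasserstein Modulus and Undetectable Atoms*

Define

$$\Lambda(t):=\max\{G(\{t\}):G\in\mathcal H(n^{-1/2})\},\qquad V:=\int_{\mathcal Y}\Lambda(t)^{1/q}\,dt.$$

Since $\mathcal H(n^{-1/2})$ is weakly compact, the maximum is attained and $\Lambda$ is upper semicontinuous. By (F1), $\Lambda\gtrsim n^{-1/2}$, so $n^{-1/2}\lesssim V\le2$.

The Chebyshev–Markov–Stieltjes inequalities (Akhiezer [1]) bound the difference of two distribution functions with equal moments by the largest atom compatible with those moments. We need an analogue in which equality of moments is replaced by closeness of mixed densities. It rests on the following inequality.

**Lemma 2.** *Let $G,G'\in\mathcal G$ be supported on a set $S\subset\mathcal Y$ of $m$ points, and let $\mathcal C(z):=\int(y-z)^{-1}\,d(G-G')(y)$. Then, with a constant depending only on $q$,*

$$W_q(G,G')\lesssim m^3\int_{\mathcal Y}\big(\rho_S(t)\,|\mathcal C(t)|\big)^{1/q}\,dt.$$

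*Proof.* Denote the integral by $A$ and write $\rho=\rho_S$. Using principal branches, define

$$g(z):=\Big(\sum_{s\in S}(z-s)^{-1/2}\Big)^{-2}.$$

For each $z$ the summands lie in a common quadrant, so the sum has modulus between $\rho^{-1/2}$ and $m\rho^{-1/2}$. All summands change sign across $(-\infty,-1)$. Hence $g$ is holomorphic on $\mathbb C\setminus\mathcal Y$, with $\rho/m^2\le|g|\le\rho$. The function $F:=g\,\mathcal C$ satisfies $|F|\le\rho|\mathcal C|\le2$, so it is also holomorphic at infinity.

Put $z=(\zeta+1/\zeta)/2$, with $\zeta=re^{i\vartheta}$ in the unit disc. The function $|F(z)|^{1/q}|1-\zeta^2|$ is bounded and subharmonic in $\zeta$. Outside finitely many points, its boundary values are at most $2|\sin\vartheta|\,(\rho|\mathcal C|)^{1/q}(\cos\vartheta)$, whose integral over $[0,2\pi]$ is $4A$. Majorization by the Poisson integral yields

$$|F(z)|^{1/q}\,|1-\zeta^2|\,(1-r)\lesssim A.$$

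We have $|1-\zeta^2|\ge2r|\sin\vartheta|$ and $|\mathrm{Im}\,z|\le|\sin\vartheta|(1-r)/r$. Also, $r\ge1/11$ when $|z|\le5$. Hence

$$|\mathcal C(z)|\lesssim\frac{m^2A^q}{\rho(z)\,|\mathrm{Im}\,z|^q},\qquad|z|\le5.$$

Now let $|z|\le3$, $z\notin S$, and average the subharmonic function $\log|\mathcal C|$ over the circle of radius $\rho(z)/2$ around $z$. The mean of $\log|\mathrm{Im}(\cdot)|$ over any circle of radius $R$ is at least $\log(R/2)$. We obtain

$$|\mathcal C(z)|\lesssim m^2A^q\rho(z)^{-q-1}. \tag{5}$$

Let $I$ be an interval between consecutive points of $S$, with midpoint $x$, and put $\Phi_I:=|(G-G')([-1,x])|$. By the residue theorem, $2\pi\Phi_I=|\oint\mathcal C|$ along the boundary of the rectangle $[-2,x]\times[-1,1]$. On its right side $\rho^2=|I|^2/4+(\mathrm{Im}\,z)^2$, and on the other sides $\rho\ge1$. Thus (5) gives $\Phi_I\lesssim m^2A^q|I|^{-q}$.

Under the quantile coupling $(Y,Y')$ of $G$ and $G'$, the interval $I$ separates $Y$ from $Y'$ with probability $\Phi_I$. Moreover, $|Y-Y'|$ is the total length of the separating intervals. Minkowski's inequality gives $W_q\le\sum_I|I|\Phi_I^{1/q}\lesssim m^{1+2/q}A$. $\square$

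**Proposition 2.** *Uniformly in $G_0\in\mathcal G$, we have $\omega_n\lesssim V\log^3n$.*

*Proof.* Let $G\in\mathcal H(n^{-1/2})$. By Kantorovich duality, $W_q^q(G,G_0)=\int f\,dG+\int f_0\,dG_0$ for continuous functions with $f(y)+f_0(y')\le|y-y'|^q$. By Carathéodory's theorem there are $G^*,G_0^*\in\mathcal G_{j_n+2}$ that preserve these two integrals and the first $j_n$ moments of $G$ and $G_0$, respectively. Then $W_q(G^*,G_0^*)\ge W_q(G,G_0)$, and both measures lie in $\mathcal H(Cn^{-1/2})$.

Put $\nu:=G^*-G_0^*$ and $\bar G:=(G^*+G_0^*)/2$. Let $S$ be the support of $\bar G$, and let $\mathcal C$ be the transform of $\nu$ from Lemma 2. For $t\in\mathcal Y\setminus S$, define

$$G^t(dy):=\bar G(dy)-\operatorname{sign}(\mathcal C(t))\,\frac{\rho_S(t)}{2(y-t)}\,\nu(dy)+\frac12\rho_S(t)|\mathcal C(t)|\,\delta_t(dy).$$

This measure has mass one, and it is positive because $|\nu|\le2\bar G$. By (2),

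$$h(G^t,\bar G)\le\|p_{G^t}-p_{\bar G}\|_{\bar G}\lesssim\|p_\nu\|_{\bar G}\le2h(G^*,G_0^*)\lesssim n^{-1/2}.$$

Hence $(1-c)G_0+cG^t\in\mathcal H(n^{-1/2})$ for a small constant $c$. It follows that $\Lambda(t)\gtrsim\rho_S(t)|\mathcal C(t)|$, and Lemma 2 completes the proof. $\square$

### *Coverage of Credible Balls when $\alpha=1/q$*

As in [16], we bound the credible radius from below by comparing two prior masses. The choice $\alpha=1/q$ makes the comparison sharp up to logarithmic factors and powers of $N$.

**Lemma 3.** *Let $\alpha=1/q$ and $N\le n$.*

- *a) For every $H\in\mathcal G$ and $0<r\le1/2$,*
$$\Pi(W_q(G,H)\le r)\le\big(CNr\log(1/r)\big)^N.$$
- *b) Let $K<N$ and $M>0$. Suppose that, whenever $0\le\mu\le H$ for some $H\in\mathcal H(n^{-1/2})$, there is a positive measure $\mu^*$ on $\mathcal Y$ of the same mass, with at most $K$ support points and $|p_\mu-p_{\mu^*}|\le Mn^{-1/2}\bar k$. Then*
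$$\Pi\big(\mathcal H(C(1+M)n^{-1/2})\big)\ge n^{-CK}(cV)^N.$$

*Proof.* a) We may assume that the ball contains an element of $\mathcal G_N$, with support $S$, say. Every $G=\sum w_j\delta_{y_j}$ in the ball then satisfies $\sum w_j\rho_S(y_j)^q\le(2r)^q$. Equivalently, $\sum w_ja_j\le2$, where $a_j:=1+(\rho_S(y_j)/2r)^q$.

Given the atoms, the classical Dirichlet integral gives $E(\sum w_ja_j)^{-N\alpha}=\prod a_j^{-\alpha}$. By Markov's inequality, the ball has prior mass at most $(2Ea_1^{-1/q})^N$. Finally,

$$Ea_1^{-1/q}\lesssim\sum_{s\in S}\int_{\mathcal Y}\min\Big\{1,\frac{2r}{|y-s|}\Big\}\,dy\lesssim Nr\log(1/r).$$

b) Put $m:=N-K$ and write

$$G=\sum_{j\le m}w_j\delta_{y_j}+\Big(1-\sum_{j\le m}w_j\Big)G'.$$

Here $G'$ is independent of $(w_j,y_j)_{j\le m}$ and follows the prior with $K$ components. Let $\theta_j:=w_j/\Lambda(y_j)$, and let $\mathcal E$ be the event $\sum_{j\le m}\theta_j\le1/2$.

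On $\mathcal E$, choose $H_j\in\mathcal H(n^{-1/2})$ with $H_j(\{y_j\})=\Lambda(y_j)$. By convexity, $H:=\sum\theta_jH_j+(1-\sum\theta_j)G_0$ belongs to $\mathcal H(n^{-1/2})$. The measure $\mu:=H-\sum_{j\le m}w_j\delta_{y_j}$ is positive. Apply the hypothesis to $\mu$, and then (F5) to $G'$ and the normalization of $\mu^*$. With conditional probability at least $n^{-CK}$, we obtain $|p_G-p_H|\le(M+2)n^{-1/2}\bar k$.

It remains to bound $\Pi(\mathcal E)$. On $\mathcal E$ we have $\sum_{j\le m}w_j\le1/2$. Integrating the marginal Dirichlet density of $(w_1,\dots,w_m)$ gives

$$\Pi(\mathcal E\mid y_1,\dots,y_m)\ge2^{-N\alpha}\,\frac{\Gamma(N\alpha)}{\Gamma(K\alpha)\,\Gamma(m\alpha+1)}\prod_{j\le m}\Lambda(y_j)^\alpha.$$

By log-convexity of $\Gamma$, the ratio of gamma functions is at least $K/N$. Since $V\inf\pi\le1$, we conclude that $\Pi(\mathcal E)\ge2^{-N}N^{-1}(V\inf\pi)^N$. $\square$

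**Theorem 1.** *Under Assumption A, let $\alpha=1/q$ and $\log^2n\le N\le n$. With probability tending to one uniformly over $G_0\in\mathcal G$,*

$$\frac{c\,\omega_n(G_0)}{N\log^4n}\le\hat r_n\le CN(\log n)\,\omega_n(G_0).$$

*Moreover,*

$$\inf_{G_0\in\mathcal G}P_0^n\big(G_0\in\hat B_n(N^2\log^6n)\big)\to1.$$

*Proof.* By Lemma 1 c), (3) and $\omega_n\gtrsim n^{-1/2}$, w.h.p.

$$\overline W_n\le\omega(\varepsilon_n)+2/n\lesssim N(\log n)\,\omega_n. \tag{6}$$

Together with (4), this proves the upper bound.

By (F2), Lemma 3 b) applies with $K=j_n+1$ and $M=1$. Combine it with Lemma 3 a) and Lemma 1 a), b). W.h.p., simultaneously for all centers $H$ and all $r\le1/2$,

$$\Pi(W_q(G,H)\le r\mid X^{(n)})\le e^{C\log^2n}\Big(\frac{CNr\log(1/r)}{V}\Big)^N. \tag{7}$$

Take $r=c_0V/(N\log n)$, so that $\log(1/r)\le2\log n$ for large $n$. Since $N\ge\log^2n$, the right side of (7) is at most $(Cc_0)^N$. This tends to zero if $c_0$ is small, so $\hat r_n\ge r$ w.h.p. Proposition 2 gives the lower bound.

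Finally, (4), (6) and the lower bound give $W_q(G_n^B,G_0)\lesssim N^2(\log^5n)\,\hat r_n$ w.h.p. $\square$

Two observations explain the size of the ball.

- *The modulus is a lower bound for every honest set.* Let a confidence set have coverage at least $1-\beta$ over $\mathcal G$, and let $0<\eta<1$. Choose $G_1$ attaining $\omega(\eta n^{-1/2})$. The laws $P_{G_1}^n$ and $P_0^n$ are within $\eta$ in total variation. So the set contains both $G_0$ and $G_1$ with $P_0^n$-probability at least $1-2\beta-\eta$. By (3), its diameter is then at least $\eta^2\omega_n(G_0)/q$.
- *The rate $n^{-1/4}$.* Let $q=1$, and fix a finitely supported $G_0$ with an atom in $(-1,1)$. Splitting that atom symmetrically by $\pm t$ gives $h\lesssim t^2$ and $W_1\asymp t$, with constants depending on $G_0$. Conversely, let $Q$ be the monic polynomial with simple zeros on the support of $G_0$. By (F3) for $Q^2$, every $G\in\mathcal H(n^{-1/2})$ is within $O(n^{-1/4})$ in $W_1$ of a measure on that support. By (F3) for the Lagrange polynomials, its weights are within $O(n^{-1/4})$ of the true ones. Hence $\omega_n\asymp n^{-1/4}$. The rate of [4, 12, 17] is thus, up to logarithms, the optimal diameter at $G_0$ of sets that are honest over $\mathcal G$.

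In the setting of [17], where $N$ is fixed and the truth is a finite mixture, the inflation exponent can be made arbitrarily small by overfitting.

**Corollary 1.** *Under Assumption A, let $\alpha=1/q$. There is a constant $C_*$ such that, for all fixed $K<N$,*

$$\inf_{G_0\in\mathcal G_K}P_0^n\big(G_0\in\hat B_n(n^{C_*K/N})\big)\to1.$$

*Proof.* In this proof, constants implicit in $\lesssim$ may depend on $K$. Let $Q$ be a monic polynomial of degree $K$, with all its zeros in $\mathcal Y$, that vanishes on the support of $G_0$. By (F3), $\int Q^2\,dG\lesssim h(G,G_0)$.

Let $0\le\mu\le H\in\mathcal H(n^{-1/2})$. If $\mu$ has at most $K$ support points, take $\mu^*=\mu$. Otherwise, let $\mu^*$ be its $K$-point Gauss quadrature and $P$ the corresponding monic orthogonal polynomial. The quadrature error formula and the minimality of $\int P^2d\mu$ give

$$|p_\mu-p_{\mu^*}|\le\bar k\int P^2\,d\mu\le\bar k\int Q^2\,dH\lesssim n^{-1/2}\bar k.$$

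So Lemma 3 b) applies with this $K$.

Next put $\Xi(y):=\sum_i\{k(X_i\mid y)/p_0(X_i)-1\}$. By analytic continuation, $E\,\Xi(y)=0$ for $|y|\le3$, and so $E|\Xi(y)|\lesssim\sqrt n$ there. Cauchy's formula gives $E\sup_{|y|\le2}|\Xi(y)|\lesssim\sqrt n$. Interpolate $\Xi$ at the zeros of $Q^2$ by Newton's formula. Applying (F3) to the interpolant, and the bound on $\int Q^2dG$ to the remainder, we find

$$\log R_n(G)\le\int\Xi\,d(G-G_0)\lesssim h(G,G_0)\sup_{|y|\le2}|\Xi(y)|.$$

Hence w.h.p. $R_n\le n$ on $\mathcal H(\varepsilon_n)$. The right side of (7) can therefore be replaced by

$$n^{-q}+n^{C_1K}\big(CNr\log(1/r)/V\big)^N,$$

with $C_1$ independent of $K$ and $N$. This tends to zero for $r=n^{-(C_1+1)K/N}V$. By Proposition 2, (4) and (6), the assertion holds with $C_*=C_1+2$. $\square$

### *Loss of Coverage when $\alpha\neq1/q$*

We now need to know where the posterior puts a spare atom. We find out by conditioning on moments, using the following classical facts (Akhiezer [1], Ch. 1; Szegő [19], Ch. III).

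Let $m_0,\dots,m_{2d}$ be moments with a positive definite Hankel matrix, $d\ge2$. They determine the monic orthogonal polynomials $P_{d-1}$ and $P:=P_d$, with squared norms $D'$ and $D$. The polynomial $P$ has the least norm among monic polynomials of degree $d$. Its zeros $x_1<\dots<x_d$ carry the Gauss weights

$$\lambda_i=\int\ell_i^2=\frac{D'}{P'(x_i)P_{d-1}(x_i)},$$

where the $\ell_i$ are the Lagrange polynomials at these zeros.

The positive measures on $\mathbb R$ with $d+1$ support points and these moments form a family $(\mu_b)_{b\in\mathbb R}$, indexed by $b=D^{-1}\int yP^2\,d\mu_b$. In particular, $m_{2d+1}=Db+\text{const}$. The atoms of $\mu_b$ are the zeros of $(y-b)P-(D/D')P_{d-1}$, that is, the solutions of

$$y-b=\sum_{i\le d}\frac{a_i^2}{y-x_i},\qquad a_i:=\Big(\frac{D}{\lambda_iP'(x_i)^2}\Big)^{1/2}. \tag{8}$$

They interlace the $x_i$, and their sum is $b+\sum x_i$. Let $\Delta_b$ be the product of their pairwise distances.

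**Lemma 4.**

- *a) Let $N>d$. Under the prior (1), condition on $(w_j,y_j)_{j>d+1}$ and on the moments of orders $0,\dots,2d$ of $\sum_{j\le d+1}w_j\delta_{y_j}=\mu_b$. Then $b$ has density proportional to $\Delta_b^{-2\alpha}\prod_{j\le d+1}\pi(y_j)$.*
- *b) Let $|a|:=(\sum a_i^2)^{1/2}$, let $g$ be the smallest gap between the $x_i$, and suppose that $100|a|^2\le g\min_i a_i$. Then the atoms of $\mu_b$ can be matched with $x_1,\dots,x_d,b$ to within $|a|$, and, with constants depending only on $d$,*
$$\Delta_b\asymp\prod_{i<j}|x_i-x_j|\prod_i(|b-x_i|+a_i).$$
*If $b=x_i$, no atom is within $a_i/2$ of $x_i$.*

*Proof.* a) The map from weights and atoms to $(m_0,\dots,m_{2d+1})$ is one-to-one up to labeling. Its Jacobian is a confluent Vandermonde determinant, of modulus $\Delta_b^4\prod w_j$. This remains so when $m_0=\sum w_j$ is held fixed. The conditional density of $m_{2d+1}$ is therefore proportional to $\Delta_b^{-4}\prod w_j^{\alpha-2}\pi(y_j)$. The Hankel determinant $\det(m_{i+j})_{0\le i,j\le d}$ equals $\Delta_b^2\prod w_j$ and is fixed by the conditioning. Substituting for $\prod w_j$ proves a). A related change of variables underlies the matrix models of Dumitriu and Edelman [6].

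b) The solutions of (8) are the eigenvalues of

$$\begin{pmatrix}\operatorname{diag}(x)&a\\a^{\mathsf T}&b\end{pmatrix}.$$

Weyl's inequality gives the matching. The hypothesis implies $|a|\le g/100$, so the formula for $\Delta_b$ follows when $|b-x_i|\ge4|a|$ for all $i$.

Otherwise $|b-x_i|<4|a|$ for exactly one $i$. Two atoms $y_-<x_i<y_+$ then lie within $5|a|$ of $x_i$, and the matching determines the order of all distances except $y_+-y_-$. At these two atoms, the terms with index $j\ne i$ in (8) have a sum $e_\pm$ with $|e_\pm|\le2|a|^2/g\le a_i/50$. Solving (8) gives

$$y_\pm-x_i=\tfrac12\Big(B_\pm\pm\sqrt{B_\pm^2+4a_i^2}\Big),\qquad B_\pm:=b-x_i+e_\pm.$$

The right side is 1-Lipschitz in $B_\pm$. Hence $y_+-y_-\asymp|b-x_i|+a_i$, and $|y_\pm-x_i|>a_i/2$ when $b=x_i$. $\square$

**Theorem 2.** *Under Assumption A, put $d:=2\lfloor q/2\rfloor+3$ and let $d+1\le N\le n^{o(1)}$. Let $\alpha=\alpha_n$ satisfy $1/n\le\alpha_n\lesssim1$ and $|\alpha_n-1/q|\ge\delta$ for some $\delta>0$. Then there are $c=c(q,\delta)>0$ and $G_{1,n}\in\mathcal G_{d+1}$ such that*

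$$P_{G_{1,n}}^n\big(G_{1,n}\in\hat B_n(n^c)\big)\to0.$$

*Proof.* We construct a $G_0$, depending on $n$, with two clusters of atoms. The first carries the larger Wasserstein uncertainty, but the posterior puts no spare atom there.

*Step 1: the construction.* Let $J:=\lfloor q/2\rfloor+1$, so that $2J>q$ and $d=2J+1$. By splitting into subsequences, we may assume that $\alpha_n-1/q$ has constant sign. Choose $\beta\neq 1/q$ on the same side of $1/q$ as $\alpha_n$, with $|\beta-1/q|\le\delta/2$ and $2J\beta>1$. Take $(J_1,J_2)=(J,J+1)$ if $\alpha_n<1/q$, and $(J_1,J_2)=(J+1,J)$ otherwise.

For a small $\eta>0$ and $l=1,2$, put

$$s:=n^{-\eta},\quad e_l:=\frac1{2J_l\beta-1},\quad g_l:=s^{1+e_l},\quad\kappa_l:=g_l^{2J_l}s^{2(d-J_l)},\quad M_l(\theta):=g_l\kappa_l^{-\theta}.$$

A direct computation gives

$$M_1(\theta)/M_2(\theta)=s^{-2(\theta-\beta)(J_1e_1-J_2e_2)}.$$

Since $J_le_l$ decreases with $J_l$, there is $c_1>0$ such that

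$$\frac{M_1(1/q)}{M_2(1/q)}\ge n^{c_1},\qquad\frac{M_1(\alpha)}{M_2(\alpha)}\le n^{-c_1}. \tag{9}$$

Cluster $l$ consists of the points $(-1)^ls+jg_l$, $j=1,\dots,J_l$. Each has $G_0$-weight $v_l:=v/\kappa_l$, where $v$ normalizes the total mass. Write $Z=\{z_1<\dots<z_d\}$ for the support, $l(i)$ for the cluster of $z_i$, and $Q(y):=\prod(y-z_i)$.

All gaps and weights, as well as $v$, are at least $s^{C}$ for large $n$. The exponents in the finitely many factors $s^{\pm C}$ below depend only on $q$ and $\beta$. We fix $\eta$ so small that $s^{-C}\le n^{1/(100d)}$ for each of them. Then put

$$\tau:=\tfrac14\min\{c_1,\eta,\eta e_1\},\qquad I^*:=\{y:|y+s|\le g_1n^\tau\},\qquad I_l:=\{y:|y-(-1)^ls|\le s/2\}.$$

For $0<\xi\le1$, define

$$\Omega_\xi(y):=\prod_i(|y-z_i|+\xi g_{l(i)})^{-2},\qquad\Psi_\theta(\xi):=\int_0^1(u+\xi)^{-2\theta}\,du\ge4^{-\theta}.$$

For $y\in I_l$ and $u:=\rho_Z(y)/g_l$, we have

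$$\Omega_\xi(y)^{-1}\asymp\kappa_l(u+\xi)^2(1+u)^{2J_l-2}. \tag{10}$$

This remains true if each $z_i$ is moved by $o(g_{l(i)})$.

Now $\varepsilon_n=n^{-1/2+o(1)}$. Put $\zeta:=n^{-1/8}$ and let $G\in\mathcal H(\varepsilon_n)$. By (F3), $\int Q^2dG\lesssim\varepsilon_n$. Since $Q^2\ge s^C\rho_Z^2$, we get $G(\rho_Z>\zeta)\le\zeta$. The Lagrange polynomials at $Z$ have coefficients bounded by $s^{-C}$. Applying (F3) to them gives

$$G([z_i-\zeta,z_i+\zeta])=v_{l(i)}+O(s^{-C}\zeta)=v_{l(i)}(1+o(1)). \tag{11}$$

If also $G\in\mathcal G_N$, then $G$ has an atom of weight at least $v_{l(i)}/(2N)$ within $\zeta$ of $z_i$. We call such an atom an *anchor* of $z_i$.

*Step 2: a bound on scores.* Let $\psi_y:=\partial_y^{2d+1}k(\cdot\mid y)/(2d+1)!$, so that $|\psi_y|\le\bar k$ and $\int\psi_y=0$. We claim that w.h.p.

$$\max_iU(X_i)\le n^\tau,\qquad\sup_{y\in\mathcal Y}\ \sup_{G\in\mathcal G_N\cap\mathcal H(\varepsilon_n)}\Big|\sum_i\frac{\psi_y}{p_G}(X_i)\Big|\le n^{1/2+2\tau}. \tag{12}$$

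The first bound follows from (F1). The functions $f:=1_{\{U\le n^\tau\}}\psi_y/p_G$ are bounded by $n^\tau$. They satisfy $|\int fp_G|\le1/n$, and hence $|\int fp_0|\lesssim n^\tau\varepsilon_n$. The net in (F4), together with a $1/n$-grid for $y$, gives $n^{CN}$ functions bounded by $n^\tau$ that approximate every such $f$ uniformly to within $Cn^{2\tau-1}$. Hoeffding's inequality and a union bound show that w.h.p. all the sums are at most $Cn^\tau(nN\log n)^{1/2}$. This proves (12).

*Step 3: no spare atom lies near the first cluster.* Assume (12). Let $\mathcal E$ be the event that $G\in\mathcal H(\varepsilon_n)$ and $G$ has more than $J_1$ atoms in $I^*$. Let $\mathcal E'$ be the event that $G\in\mathcal H(\varepsilon_n)$ and its first $d+1$ atoms consist, in some order, of one anchor for each $z_i$ and a further atom in $I^*$. By exchangeability,

$$\Pi(\mathcal E\mid X^{(n)})\le N^{d+1}\,\Pi(\mathcal E'\mid X^{(n)}).$$

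Condition as in Lemma 4 a), and write $G^b$ for the resulting mixing distribution. We may suppose that $G^{b_0}\in\mathcal E'$ for some $b_0$.

By minimality, $D\le\int Q^2d\mu_{b_0}\lesssim\varepsilon_n$. At the anchor of $z_i$ we therefore have $P^2\le2ND/v_{l(i)}\le n^{-1/3}$. As $P$ is monic of degree $d$, it has a zero within $n^{-1/(6d)}$ of each anchor. Hence $|x_i-z_i|\le2n^{-1/(6d)}$.

Bound $\lambda_i=\int\ell_i^2d\mu_{b_0}$ from below by the contribution of the anchor, and from above by $\int\ell_i^2dG^{b_0}$ and (F3). This gives $v_{l(i)}/(4N)\le\lambda_i\le2v_{l(i)}$. Also, $P'(x_i)^2\asymp\kappa_{l(i)}/g_{l(i)}^2$. With $\xi:=(D/v)^{1/2}\le n^{-1/5}$, we obtain

$$\xi g_{l(i)}\lesssim a_i\lesssim\sqrt N\,\xi g_{l(i)}. \tag{13}$$

Since $N\xi s^{-C}\to0$, Lemma 4 b) applies. In particular, all atoms of $\mu_b$ lie in $\mathcal Y$ when $|b|\le2s$. Since the atoms sum to $b+\sum x_i$, the event $G^b\in\mathcal E'$ forces $|b+s|\le2g_1n^\tau$.

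The likelihood is nearly constant for $|b|\le2s$. Indeed, for $b\ne b_0$, the measure $\mu_b-\mu_{b_0}$ has $2d+2$ support points and annihilates polynomials of degree at most $2d$. It therefore acts as $D(b-b_0)$ times a divided difference of order $2d+1$. By the Hermite–Genocchi formula,

$$p_{G^b}-p_{G^{b_0}}=D(b-b_0)\psi,$$

where $\psi$ is an average of the $\psi_y$. Using (12), $|D(b-b_0)|\lesssim\varepsilon_ns$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we get

$$\Big|\log\frac{R_n(G^b)}{R_n(G^{b_0})}\Big|\lesssim\varepsilon_ns\,n^{1/2+2\tau}+n(\varepsilon_ns\,n^\tau)^2\to0.$$

By Lemma 4 and (13), the conditional posterior density of $b$ on $[-2s,2s]$ is thus proportional to $\Omega_\xi(b)^\alpha$, up to factors $CN^{d\alpha}=n^{o(1)}$. Here $\Omega_\xi$ is formed with the $x_i$ in place of the $z_i$. By (10), the conditional posterior probability of $\mathcal E'$ is at most

$$n^{o(1)}\,\frac{\int_{|b+s|\le2g_1n^\tau}\Omega_\xi^\alpha}{\int_{I_2}\Omega_\xi^\alpha}\le n^{o(1)}\,\frac{n^\tau M_1(\alpha)\Psi_\alpha(\xi)}{M_2(\alpha)\Psi_\alpha(\xi)}.$$

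Together with (9), this proves that w.h.p.

$$\Pi(\mathcal E\mid X^{(n)})\le n^{-c_1/2}. \tag{14}$$

*Step 4: the posterior spread.* Put

$$\xi_n:=(\varepsilon_n/v)^{1/2}\le n^{-1/5},\qquad\Theta_n:=v^{1/q}M_1(1/q)\,\xi_n^{\min\{1,2/q\}}=v_1^{1/q}g_1\,\xi_n^{\min\{1,2/q\}}.$$

Let $G\in\mathcal G_N\cap\mathcal H(\varepsilon_n)$. We apply Lemma 2 to $G$ and $G_0$, with $S$ the union of their supports, so that $m^3=n^{o(1)}$. For $t\in\mathcal Y\setminus S$,

$$Q(t)^2\mathcal C(t)=\int\frac{Q(y)^2}{y-t}\,dG(y)+\int\frac{Q(t)^2-Q(y)^2}{y-t}\,d(G-G_0)(y). \tag{15}$$

The last term is $O(\varepsilon_n)$ by (F3). Hence $\rho_S|\mathcal C|\lesssim\varepsilon_n/Q^2$. When $|t-z_i|\le\xi_ng_{l(i)}$, we use (11) instead, and obtain

$$\rho_S(t)|\mathcal C(t)|\le3v_{l(i)}+4\xi_n/\zeta\lesssim v_{l(i)}. \tag{16}$$

Since $v_l=\varepsilon_n/(\kappa_l\xi_n^2)$, the two bounds combine into $\rho_S|\mathcal C|\lesssim v\xi_n^2\,\Omega_{\xi_n}$ on $\mathcal Y\setminus S$.

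By (10) and $2J_l>q$, for $0<\xi\le1/2$,

$$\int_{I_l}(v\xi^2\Omega_\xi)^{1/q}\lesssim(v\xi^2)^{1/q}M_l(1/q)\Psi_{1/q}(\xi)\lesssim v^{1/q}M_l(1/q)\,\xi^{\min\{1,2/q\}}\log(1/\xi). \tag{17}$$

Outside $I_1\cup I_2$, the integral of $\Omega_\xi^{1/q}$ is $O(s^{1-2d/q})$, which is $O(M_2(1/q))$. Lemma 2 therefore gives

$$W_q(G,G_0)\le n^{o(1)}\Theta_n. \tag{18}$$

Now suppose also that $G\notin\mathcal E$. We show that each part of the integral in Lemma 2 is smaller than $\Theta_n$ by a power of $n$. Outside $I_1$, this follows from (9). On the part of $I_1$ where $|t+s|\ge g_1n^{\tau/2}$, it follows from (10), which gains a factor $n^{-(2J_1/q-1)\tau/2}$.

It remains to consider $|t+s|<g_1n^{\tau/2}$. The only atoms of $G$ in $I^*$ are one anchor $(w_i,y_i)$ for each $z_i$ in the first cluster. Apply (F3) to the polynomial $Q(y)^2/(y-z_i)$, whose $G_0$-integral is zero. All other atoms are at distance at least $g_1/2$ from $z_i$, so they contribute $O(\varepsilon_n/g_1)$. Hence

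$$w_iQ(y_i)^2\lesssim\varepsilon_n\zeta/g_1\le\varepsilon_nn^{-\tau}.$$

The atoms $y\notin I^*$ satisfy $\rho_S(t)/|y-t|\lesssim n^{-\tau/2}$. Also, $\rho_S(t)\le s\le n^{-\tau}$. So (15) now gives $\rho_S|\mathcal C|\lesssim\varepsilon_nn^{-\tau/2}/Q^2$ for these $t$. With (16), this yields $\rho_S|\mathcal C|\lesssim v\xi^2\Omega_\xi$ for $\xi=\xi_nn^{-\tau/4}$, and (17) again gains a power of $n$.

Thus (18) improves by a power of $n$ outside $\mathcal E$. Combine this with (14), (18), Lemma 1 c) and $\Theta_n\ge n^{-1/2}$. For some $c_2=c_2(q,\delta)>0$, w.h.p.

$$\overline W_n\le n^{-c_2}\Theta_n. \tag{19}$$

*Step 5: an indistinguishable alternative.* Keep the moments of $G_0$ up to order $2d-1$, and increase the moment of order $2d$ by $D:=n^{-1/2}/\log n$. The Hankel matrix is then positive definite, with $P=Q$, $x_i=z_i$ and $\lambda_i=v_{l(i)}$. Put $\xi:=(D/v)^{1/2}=n^{-o(1)}\xi_n$. Then $a_i\asymp\xi g_{l(i)}$, and Lemma 4 b) applies.

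Let $G_{1,n}:=\mu_b$, with $b=z_1$ if $q\le2$ and $b=z_1-g_1$ if $q>2$. Since $G_0$ is the Gauss quadrature of $G_{1,n}$, we have $|p_{G_{1,n}}-p_0|\le D\bar k$. So $h(G_{1,n},G_0)=o(n^{-1/2})$, and the total variation distance between $P_{G_{1,n}}^n$ and $P_0^n$ tends to zero.

If $q\le2$, then (11) and Lemma 4 b) show that $G_{1,n}$ has mass at least $v_1/2$ at distance at least $a_1/2$ from $Z$. Thus $W_q(G_{1,n},G_0)\gtrsim v_1^{1/q}g_1\xi$.

If $q>2$, the probability measure $Q^2\,dG_{1,n}/D$ has mean $b$. One of its atoms is within $|a|$ of $b$, and all the others are at least $b+g_1-|a|$. So the first atom has probability at least $1/2$. Its $G_{1,n}$-weight is then at least $cD/\kappa_1=cv_1\xi^2$, and its distance from $Z$ is at least $g_1/2$. Thus $W_q(G_{1,n},G_0)\gtrsim v_1^{1/q}g_1\xi^{2/q}$.

In both cases $W_q(G_{1,n},G_0)\ge n^{-o(1)}\Theta_n$. By (4) and (19), $G_{1,n}\notin\hat B_n(n^{c_2/2})$ with $P_0^n$-probability tending to one. The same then holds under $P_{G_{1,n}}^n$. $\square$

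Theorem 2 bears on several priors in common use.

- For $q=1$, the failure occurs with four-component truths, for every fixed $N\ge4$. It covers the prior $\mathrm{Dir}(\alpha_0/N,\dots,\alpha_0/N)$ of [12] whenever $\alpha_0\ne N$, and the whole range $\alpha<1/2$ in which superfluous components are emptied [15]. The exponent $c$ does not depend on $N$, so further overfitting does not help, in contrast with Corollary 1.
- Priors with nearly parametric pointwise rates fail for a simpler reason. Suppose a posterior contracts in $W_1$ at rate $n^{-1/2+o(1)}$ at a finite mixture with an interior atom, as under the conditions of [9] and [2]. Split that atom by $\pm n^{-1/4}/\log n$. The new sample law is asymptotically indistinguishable from the old one. So the smallest $W_1$-credible ball, inflated by $n^c$ for any $c<1/4$, has coverage tending to zero at the split distribution.

The two theorems together give the characterization stated at the outset.

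**Corollary 2.** *Under Assumption A, let $\alpha>0$ be fixed and let $\log^2n\le N\le(\log n)^{O(1)}$. The following are equivalent:*

- *a) $\alpha=1/q$;*
- *b) $\hat B_n((\log n)^C)$ is honest over $\mathcal G$ for some constant $C$;*
- *c) $\limsup_n\inf_{G_0\in\mathcal G}P_0^n(G_0\in\hat B_n(L_n))>0$ for some sequence $L_n=n^{o(1)}$.*
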